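# A Least-Squares Proof of the Limit Theorem for Label Projection Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Label projection correlation measures the dependence between a random vector and a categorical variable. Liu and Shang (2025) showed that its estimator is asymptotically normal under dependence and has a weighted chi-square limit under independence. In this paper, both limits are derived from one exact sum-of-squares identity, which splits the estimator into an average of squared residuals and a fitting error of order $1/n$. The first part gives the normal limit. Under independence it cancels identically, and the second part gives the chi-square limit. The proof needs only an elementary second-moment bound, the finite-dimensional central limit theorem and the diagonalization of a covariance operator. The random vector may have any distribution. We also provide consistent estimators of the asymptotic variances and correct a sign in one variance formula.

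**Keywords**: Projection correlation, Categorical variable, Least squares, Asymptotic distribution

# 1. Introduction

Tests and confidence intervals based on a dependence measure require the limiting law of its estimator. For a numerical variable paired with a class label, the available measures include the mean variance (MV) index (Cui et al. 2015) and the Gini distance correlation (Dang et al. 2021). Cui and Zhong (2019) used empirical process theory to find the limits of the MV statistic for a continuous scalar variable.

Averaging over projections carries such measures to random vectors without moment assumptions (Escanciano 2006; Zhu et al. 2017). Kim et al. (2020) treated two samples with continuous projections by means of two-sample U-statistics. Liu et al. (2022) introduced the projection mean variance measure for several samples, together with its variance decomposition. Liu and Shang (2025) normalized this measure in a way that allows ties, and called the result label projection correlation. Their Theorem 4 gives the limiting laws for an arbitrary distribution.

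However, their proof consists of two separate arguments, and each rests on substantial earlier results. The normal limit imports a linearization from Cui and Zhong (2019) and adds two V-statistic projections for the denominator. The chi-square limit imports a further lemma from that paper. It then symmetrizes a kernel of degree three, computes two Hoeffding projections, and applies the limit theory of degenerate V-statistics.

In this paper, we prove the whole theorem from the identity
$$\sum_{i=1}^m(b_i-\bar b)^2=\sum_{i=1}^m(b_i-\mu)^2-m(\bar b-\mu)^2, \tag{1}$$
where $\bar b$ is the mean of $b_1,\ldots,b_m$ and $\mu$ is any number. One application of Eq.(1) handles the numerator and the denominator, under both hypotheses, with or without ties. No result on empirical processes, U-statistics or V-statistics is assumed.

The individual tools are classical. Comparing two fitted models at their population optima is the pattern of Vuong's (1989) analysis of likelihood ratios. The moment bound goes back to von Mises (1947). The rotation of class contrasts is familiar from the $K$-sample problem (Kiefer 1959), and the truncation of an eigenfunction series is standard (Serfling 1980, Section 5.5.2). Our contribution is the reduction of the theorem to these tools.

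Section 2 sets up the identity and states the results. Section 3 compares them with those of Liu and Shang (2025) and works out two examples. Section 4 concludes, and the Appendix gives the proofs.

# 2. Label Projection Correlation

### *2.1 Motivation*

Let $Z=(X,Y)$, where $X\in\mathbb R^p$ and $Y\in\{1,\ldots,K\}$. The number $K$ is fixed, and $p_k=P(Y=k)>0$ for all $k$. Let $Z_i=(X_i,Y_i)$ be independent copies of $Z$.

Denote by $a_{ijl}\in[0,\pi]$ the angle between $X_i-X_l$ and $X_j-X_l$ when both vectors are nonzero. Set $a_{ijl}=0$ if exactly one of them is zero, and $a_{ijl}=-\pi$ if both are. Define
$$S_1=E(a_{123}),\qquad S_2=\sum_{k=1}^Kp_kE(a_{123}\mid Y_1=Y_2=k),\qquad S_3=P(X_1=X_2),$$
and put $\Delta=S_1+\pi S_3$ and $W=S_2+\pi S_3$. The measures of Liu and Shang (2025) are
$$LPCov=S_1-S_2=\Delta-W,\qquad LPC=\rho=1-W/\Delta, \tag{2}$$
with $\rho=0$ if $\Delta=0$.

If all labels are merged into one class, then $W$ becomes $\Delta$. It is therefore enough to study $W$, provided that $K=1$ is allowed. We mark a quantity computed with merged labels by the superscript $\circ$, so that $W^\circ=\Delta$.

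### *2.2 Least-Squares Representation*

Let $\omega$ be $2\pi$ times the standard normal distribution on $\mathbb R^p$, and let $\nu=\omega\otimes P_X$, where $P_X$ is the law of $X$. For $t=(\boldsymbol\alpha,v)\in\mathbb R^p\times\mathbb R^p$ and $z=(x,y)$, define
$$\phi_t(x)=I(\boldsymbol\alpha^Tx\le\boldsymbol\alpha^Tv),\qquad F_k(t)=E[\phi_t(X)\mid Y=k],\qquad r_t(z)=\phi_t(x)-F_y(t).$$
Thus $r_t$ is the residual from regressing a half-space indicator on the label. Lemma 1 identifies $W$ as the integrated residual variance. This representation is a form of the variance decomposition in Liu et al. (2022) and Liu and Shang (2025).

***Lemma 1.*** *We have $W=\int E[r_t(Z)^2]\,d\nu(t)$. Moreover, $\Delta>0$ unless $X$ is almost surely constant.*

Define the integrated squared residual $L$ and the function $w$ by
$$L(z,z')=\int r_{(\boldsymbol\alpha,x')}(z)^2\,d\omega(\boldsymbol\alpha),\qquad w(z)=EL(z,Z)+EL(Z,z), \tag{3}$$
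where $z'=(x',y')$. Then $0\le L\le2\pi$, $EL(Z_1,Z_2)=W$ and $Ew(Z)=2W$.

### *2.3 Estimation*

Let $\Theta_k=\{i\le n:Y_i=k\}$, $n_k=|\Theta_k|$ and $\hat p_k=n_k/n$. Empty classes are omitted from sample formulas. The estimators of Liu and Shang (2025) are
$$\hat S_1=\frac1{n^3}\sum_{i,j,l}a_{ijl},\qquad \hat S_2=\frac1{n^2}\sum_k\frac1{n_k}\sum_{i,j\in\Theta_k}\sum_la_{ijl},\qquad \hat S_3=\frac1{n^2}\sum_{i,j}I(X_i=X_j).$$
These are exactly $S_1,S_2,S_3$ evaluated at the empirical distribution. They define $\hat\Delta$, $\hat W$, $\widehat{LPCov}_n$ and $\widehat{LPC}_n$ as in Eq.(2).

Let $\hat F_k(t)$ be the mean of $\phi_t(X_i)$ over $\Theta_k$, and let $\nu_n=\omega\otimes n^{-1}\sum_l\delta_{X_l}$. Lemma 1, applied to the empirical distribution, gives
$$\hat W=\int\frac1n\sum_k\sum_{i\in\Theta_k}\big(\phi_t(X_i)-\hat F_k(t)\big)^2d\nu_n(t).$$
Applying Eq.(1) within each class, with $\mu=F_k(t)$, we obtain the exact identity
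$$\boxed{\;\hat W=\frac1{n^2}\sum_{i,l}L(Z_i,Z_l)-R_n,\qquad R_n=\sum_k\hat p_k\int(\hat F_k-F_k)^2\,d\nu_n.\;} \tag{4}$$
The function $L$ involves no estimated quantity. The entire effect of estimating the class means is the squared error $R_n$. One counting bound controls both terms of Eq.(4).

***Lemma 2.*** *Let $h(z_1,\ldots,z_m)$ be bounded and measurable. Suppose that $h$ has mean zero whenever one argument is replaced by $Z$ and the others are held fixed. Then*
$$\sum_{i_1,\ldots,i_m=1}^nh(Z_{i_1},\ldots,Z_{i_m})=O_p(n^{m/2}).$$

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and put
$$G_k(t)=(np_k)^{-1/2}\sum_{i\in\Theta_k}r_t(Z_i).$$

***Lemma 3.*** *For every distribution of $Z$ and every $K\ge1$,*
$$nR_n=\sum_{k=1}^K\|G_k\|^2+o_p(1)=O_p(1), \tag{5}$$
$$\hat W-W=\frac1n\sum_{i=1}^n\big(w(Z_i)-Ew(Z)\big)+O_p(n^{-1}). \tag{6}$$

### *2.4 Asymptotic Analysis*

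Let $\psi(x)\in L^2(\nu)$ be the residual for merged labels, that is, the function $t\mapsto\phi_t(x)-E\phi_t(X)$. Let $C$ be the integral operator on $L^2(\nu)$ with kernel $Cov(\phi_s(X),\phi_t(X))$, so that
$$\langle Cf,g\rangle=E\big[\langle\psi(X),f\rangle\langle\psi(X),g\rangle\big].$$
The kernel is bounded and $\nu$ is finite. Hence $C$ is a compact, self-adjoint, nonnegative operator on a separable Hilbert space. By the spectral theorem, $L^2(\nu)$ has an orthonormal basis $\{e_j\}$ with $Ce_j=\gamma_je_j$ and $\gamma_j\ge0$.

The following result is Theorem 4 of Liu and Shang (2025), with its constants made explicit. A normal law with variance zero means the point mass at zero.

***Theorem 1.*** *Let $K\ge2$ be fixed, and let $X$ have any distribution on $\mathbb R^p$.*

*(1) If $X$ and $Y$ are dependent, then*
$$\sqrt n\big(\widehat{LPCov}_n-LPCov\big)\xrightarrow{D}N(0,\sigma^2),\qquad \sqrt n\big(\widehat{LPC}_n-LPC\big)\xrightarrow{D}N(0,\tilde\sigma^2/\Delta^2),$$
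*where $\sigma^2=Var[w^\circ(Z)-w(Z)]$ and $\tilde\sigma^2=Var[(1-\rho)w^\circ(Z)-w(Z)]$.*

*(2) If $X$ and $Y$ are independent, then*
$$n\widehat{LPCov}_n\xrightarrow{D}\sum_{i=1}^\infty\lambda_i\chi_i^2,\qquad n\widehat{LPC}_n\xrightarrow{D}\frac1\Delta\sum_{i=1}^\infty\lambda_i\chi_i^2.$$
*Here the $\chi_i^2$ are independent $\chi^2(1)$ variables, the sequence $\{\lambda_i\}$ lists each $\gamma_j$ exactly $K-1$ times, and $\sum_i\lambda_i=(K-1)\Delta$. In the second limit $X$ is nonconstant, so that $1/\Delta$ is defined.*

The original theorem also announces consistent estimators of $\sigma^2$ and $\tilde\sigma^2$, although its proof does not display them. To construct them, replace $F_k$ by $\hat F_k$ in $L(Z_i,Z_l)$. By Eq.(8) in the Appendix, the result for $i\in\Theta_k$ is
$$\hat L_{il}=\pi I(X_i=X_l)+\frac2{n_k}\sum_{j\in\Theta_k}a_{ijl}-\frac1{n_k^2}\sum_{j,j'\in\Theta_k}a_{jj'l}.$$
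Set $\hat w_i=n^{-1}\sum_l(\hat L_{il}+\hat L_{li})$. Computing all these numbers takes $O(n^3)$ operations, as does the statistic itself.

***Theorem 2.*** *If $X$ is nonconstant, the sample variances of $\{\hat w_i^\circ-\hat w_i\}_{i=1}^n$ and $\{(1-\widehat{LPC}_n)\hat w_i^\circ-\hat w_i\}_{i=1}^n$ converge in probability to $\sigma^2$ and $\tilde\sigma^2$, respectively.*

# 3. Comparison and Examples

This section checks our constants against those of Liu and Shang (2025). It is not used in the proofs.

### *3.1 Comparison with the original formulas*

Their variances are written in terms of six functions:
$$\begin{aligned}
f_1(y)&=E(a_{123}\mid Y_1=Y_2=y),& f_2(x)&=E(a_{123}\mid X_1=x),\\
f_3(x,y)&=E(a_{123}\mid X_1=x,Y_2=y),& f_4(x)&=E(a_{123}\mid X_3=x),\\
f_5(x)&=\textstyle\sum_kp_kE(a_{123}\mid X_3=x,Y_1=Y_2=k),& f_6(x)&=P(X=x).
\end{aligned}$$
Expanding the square in Eq.(3) and using Eq.(8), we get $EL(z,Z)=\pi f_6+2f_3-f_1$ and $EL(Z,z)=\pi f_6+f_5$. Merging the labels turns $f_1,f_3,f_5$ into $S_1,f_2,f_4$. Hence, for any constant $c$,
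$$(1-c)w^\circ-w=f_1+2(1-c)f_2-2f_3+(1-c)f_4-f_5-2\pi cf_6-(1-c)S_1. \tag{7}$$
Taking $c=0$ gives their $\sigma^2$. Taking $c=\rho$ gives their $\tilde\sigma^2$, except that they print $+2f_3$. Example 1 confirms that the sign must be negative.

Their weights $\lambda_i$ are the eigenvalues of a kernel $h_2$, which by Eq.(8) equals
$$\langle\psi(x),\psi(x')\rangle\big(I(y=y')/p_y-1\big).$$
In the notation of the proof of Theorem 1, this is $\sum_j\sum_{s<K}\eta_j(x)u_s(y)\,\eta_j(x')u_s(y')$. The functions $\eta_ju_s$ are orthogonal with squared norms $\gamma_j$, so the nonzero weights agree with ours.

### *3.2 Two exact examples*

***Example 1. Perfect dependence***

Let $X=Y\in\{1,2\}$ with $p_1\ne p_2$. Once both classes have appeared in the sample, $\widehat{LPC}_n=1=\rho$, so $\tilde\sigma^2$ must vanish. Theorem 1 agrees, because $w=0$. On the other hand, $f_3(Y,Y)=-\pi p_Y$, so the formula with $+2f_3$ would give $16\pi^2Var(p_Y)>0$.

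***Example 2. A binary feature***

Let $X\in\{0,1\}$ be independent of $Y$, with $P(X=1)=q\in(0,1)$. Then $\psi(x)$ equals $\pm(x-q)$ on a set of $\nu$-measure $\pi$, with a sign depending only on $t$, and vanishes almost everywhere else. The only nonzero eigenvalue is $\pi q(1-q)=\Delta$, so $n\widehat{LPC}_n\xrightarrow{D}\chi^2(K-1)$. This is the classical answer, since here $n\widehat{LPC}_n$ is Pearson's statistic for the $2\times K$ table.

# 4. Conclusion

The sample label projection covariance is the difference of two residual sums of squares. Centering them at the population regressions gives Eq.(4), from which both limiting laws follow. The argument treats ties and the denominator without separate calculations, and it obtains the sum of the weights from Parseval's identity. It also shows that the null weights do not depend on the class probabilities.

Like the original theorem, our result keeps $K$ and the distribution fixed. A growing number of classes would require bounds that are uniform in the smallest class probability.

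# Appendix

We prove Lemmas 1–3 and then Theorems 1 and 2. All integrands are bounded and jointly measurable, and all measures are finite, so Fubini's theorem applies throughout.

***The proof of Lemma 1.*** We first verify the formula of Escanciano (2006), with ties included:
$$\int\phi_{(\boldsymbol\alpha,X_l)}(X_i)\,\phi_{(\boldsymbol\alpha,X_l)}(X_j)\,d\omega(\boldsymbol\alpha)=\pi-a_{ijl}. \tag{8}$$
Suppose that $X_i-X_l$ and $X_j-X_l$ are nonzero. Project $\boldsymbol\alpha$ onto a plane containing both, after embedding $\mathbb R$ in $\mathbb R^2$ if $p=1$. The projected direction is uniform on the circle. The two indicators restrict it to half-circles whose intersection has length $\pi-a_{ijl}$. If exactly one vector is zero, the integral is $\pi$, and if both are zero, it is $2\pi$. This proves Eq.(8).

Taking $i=j$ in Eq.(8) gives $\int E\phi_t(X)\,d\nu=\pi+\pi S_3$. Taking distinct indices and conditioning on $Y_i=Y_j=k$ gives $\sum_kp_k\int F_k^2\,d\nu=\pi-S_2$. Since $Er_t(Z)^2=E\phi_t(X)-\sum_kp_kF_k(t)^2$, subtraction proves the first claim.

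Now let $U_i=\boldsymbol\alpha^TX_i$, where $\boldsymbol\alpha$ is standard normal and independent of the sample. The first claim with merged labels gives
$$\Delta=2\pi P(U_1\le U_3<U_2)\ge\pi P(U_1<U_2,\,U_3<U_2)\ge\pi P(U_1<U_2)^2=\frac\pi4(1-S_3)^2.$$
The first inequality uses the symmetry between $U_1$ and $U_3$. The second is Jensen's inequality after conditioning on $(\boldsymbol\alpha,X_2)$. Finally, $S_3<1$ when $X$ is nonconstant. □

***The proof of Lemma 2.*** Expand the second moment of the sum into terms with $2m$ indices. If some index value occurs exactly once in a term, integrating over that observation shows that the term is zero. Every other term has at most $m$ distinct index values, and there are at most $m^{2m}n^m$ such terms. The second moment is therefore at most $m^{2m}n^m\sup h^2$, and Markov's inequality gives the claim. □

***The proof of Lemma 3.*** Fix $k$ and put $\xi_t(z)=p_k^{-1/2}I(y=k)r_t(z)$. Then $E\xi_t(Z)=0$ for every $t$, and $G_k(t)=n^{-1/2}\sum_i\xi_t(Z_i)$. Hence $E\|G_k\|^2=\int E\xi_t(Z)^2d\nu\le2\pi$. Moreover,
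$$\int G_k^2\,d\nu_n-\|G_k\|^2=\frac1{n^2}\sum_{i,j,l}h(Z_i,Z_j,Z_l),$$
where
$$h(z_1,z_2,z_3)=\int\xi_{(\boldsymbol\alpha,x_3)}(z_1)\,\xi_{(\boldsymbol\alpha,x_3)}(z_2)\,d\omega(\boldsymbol\alpha)-\int\xi_t(z_1)\,\xi_t(z_2)\,d\nu(t).$$
This bounded function has mean zero in $z_1$ and in $z_2$ because $E\xi_t(Z)=0$. It has mean zero in $z_3$ because $\nu=\omega\otimes P_X$. By Lemma 2, the displayed difference is $O_p(n^{-1/2})$.

With probability tending to one, no class is empty. In that case the definitions give
$$nR_n=\sum_{k=1}^K\frac{p_k}{\hat p_k}\int G_k^2\,d\nu_n.$$
Since $\hat p_k\to p_k$ in probability, Eq.(5) follows.

Next, the bounded function $L(z,z')-EL(z,Z)-EL(Z,z')+W$ has mean zero in each argument. Lemma 2 with $m=2$ gives
$$\frac1{n^2}\sum_{i,l}L(Z_i,Z_l)=\frac1n\sum_iw(Z_i)-W+O_p(n^{-1}).$$
Substituting this into Eq.(4), with $R_n=O_p(n^{-1})$ and $Ew(Z)=2W$, proves Eq.(6). □

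***The proof of Theorem 1.***

(1) **The dependent case.** Eq.(6) applies both to $\hat W$ and to $\hat W^\circ=\hat\Delta$. By the central limit theorem, for every constant $c$,
$$\sqrt n\big[(1-c)(\hat\Delta-\Delta)-(\hat W-W)\big]\xrightarrow{D}N\big(0,Var[(1-c)w^\circ(Z)-w(Z)]\big).$$
The choice $c=0$ is the first assertion.

Dependence forces $X$ to be nonconstant, so $\hat\Delta\to\Delta>0$ in probability. Since $W=(1-\rho)\Delta$, whenever $\hat\Delta>0$ we have
$$\widehat{LPC}_n-\rho=\frac{(1-\rho)(\hat\Delta-\Delta)-(\hat W-W)}{\hat\Delta}.$$
The choice $c=\rho$ and Slutsky's theorem give the second assertion.

(2) **The independent case.** Now $F_k(t)=E\phi_t(X)$ for all $k$ and $t$. Thus $r=r^\circ$ and $L=L^\circ$, and the double sums from Eq.(4) cancel in $\hat\Delta-\hat W$. By Eq.(5),
$$n\widehat{LPCov}_n=nR_n-nR_n^\circ=T_n+o_p(1),\qquad T_n=\sum_{k=1}^K\|G_k\|^2-\|G^\circ\|^2,$$
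where $G^\circ=n^{-1/2}\sum_i\psi(X_i)=\sum_k\sqrt{p_k}\,G_k$.

Choose an orthogonal $K\times K$ matrix $(O_{sk})$ whose last row is $(\sqrt{p_1},\ldots,\sqrt{p_K})$. Applying it to $(G_1,\ldots,G_K)$ preserves the sum of squared norms and makes the last component $G^\circ$. Put $u_s(k)=O_{sk}/\sqrt{p_k}$ and $\eta_j(x)=\langle\psi(x),e_j\rangle$. By Parseval's identity,
$$T_n=\sum_{s=1}^{K-1}\Big\|\sum_kO_{sk}G_k\Big\|^2=\sum_{j=1}^\infty\sum_{s=1}^{K-1}\Big(\frac1{\sqrt n}\sum_{i=1}^nu_s(Y_i)\eta_j(X_i)\Big)^2. \tag{9}$$

We have $E\eta_j(X)=0$, $E[\eta_j(X)\eta_{j'}(X)]=\gamma_jI(j=j')$ and $E[u_s(Y)u_{s'}(Y)]=I(s=s')$. By independence, the variables $u_s(Y)\eta_j(X)$ are centered and uncorrelated, with variances $\gamma_j$. Parseval's identity and Lemma 1 also give
$$\sum_j\gamma_j=\sum_jE\eta_j(X)^2=E\|\psi(X)\|^2=\Delta.$$

Let $T=\sum_j\sum_{s<K}\gamma_jN_{js}^2$, where the $N_{js}$ are independent standard normal variables. Let $T_n^{(J)}$ and $T^{(J)}$ be the parts of Eq.(9) and of $T$ with $j\le J$. For fixed $J$, the multivariate central limit theorem gives $T_n^{(J)}\xrightarrow{D}T^{(J)}$. Both omitted tails are nonnegative with mean $(K-1)\sum_{j>J}\gamma_j$, for every $n$. Hence, for every bounded $1$-Lipschitz function $g$,
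$$\limsup_{n\to\infty}|Eg(T_n)-Eg(T)|\le2(K-1)\sum_{j>J}\gamma_j.$$
Letting $J\to\infty$ proves $T_n\xrightarrow{D}T$. This is the first limit, and its weights sum to $(K-1)\Delta$. For nonconstant $X$, Eq.(6) gives $\hat\Delta\to\Delta>0$ in probability, and Slutsky's theorem gives the second limit. □

***The proof of Theorem 2.*** Let $\bar w_i=n^{-1}\sum_l[L(Z_i,Z_l)+L(Z_l,Z_i)]$. Given $Z_i$, the term with $l=i$ is fixed, and the other terms are independent with mean $w(Z_i)$. All terms lie in $[0,4\pi]$, so $E(\bar w_i-w(Z_i))^2\le16\pi^2/n$.

For $\phi,b,b'\in[0,1]$ we have $|(\phi-b)^2-(\phi-b')^2|\le2|b-b'|$. With the Cauchy–Schwarz inequality and Eq.(5), this gives
$$\frac1n\sum_i|\hat w_i-\bar w_i|\le4\sum_k\hat p_k\int|\hat F_k-F_k|\,d\nu_n\le4\sqrt{2\pi R_n}=o_p(1).$$
Therefore $n^{-1}\sum_i|\hat w_i-w(Z_i)|=o_p(1)$, and the same holds with merged labels.

All these numbers lie in $[0,4\pi]$. Consequently, the sample covariance matrix of the pairs $(\hat w_i^\circ,\hat w_i)$ differs by $o_p(1)$ from that of the pairs $(w^\circ(Z_i),w(Z_i))$. By the law of large numbers, the latter converges to the covariance matrix of $(w^\circ(Z),w(Z))$. Since $\widehat{LPC}_n\to\rho$ in probability by Eq.(6), both claims follow. □
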